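\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Exact Nash Equilibria with Finite Cheap Talk: Undecidability for Three Players, and Rational Probabilities for Rational Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exact Nash equilibria of finite normal form games that are preceded by finitely many rounds of simultaneous public and private cheap talk. For three players we prove that no algorithm decides whether a given rational correlated equilibrium is the outcome of such an equilibrium, even in zero-sum games with payoffs in $\{-1,0,1\}$. For every other number of players, classical results make this question decidable. We also prove that every game with rational payoffs, with three players or any other number, has such an equilibrium in which all the probabilities are rational. Its outcome can be taken arbitrarily close to that of any prescribed Nash equilibrium.
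\end{abstract}

\begin{keyword}
Nash equilibrium \sep cheap talk \sep correlated equilibrium \sep undecidable \sep algebraic
\MSC[2020] 91A06 \sep 91A10 \sep 91A28 \sep 03D35
\end{keyword}

\end{frontmatter}

\section{Introduction}

Two players who own fair dice can play an exact Nash equilibrium (NE) of any finite game with rational payoffs. Three or more players in general cannot, since any real algebraic number may be needed \citep{bubelis}. \citet{or25} give, for each $n\ge4$, an $n$-player game with payoffs in $\{0,1,2\}$ whose only NE has \emph{irradical} probabilities, that is, probabilities with no expression in radicals. With unrestricted integer payoffs their degree can reach the derangement number $!n$ \citep{or26}. Both papers are motivated by the question of how players could ever carry out an equilibrium exactly.

A mediator would remove the difficulty. The correlated equilibria (CEs) of \citet{aumann} form a rational polytope, so a mediator can draw an action profile from a rational CE and tell each player what to do. Without a mediator, the players can try to produce the correlation by talking before they play. Call an exact NE of the game preceded by finitely many rounds of costless messages a \emph{talk equilibrium}. Two questions arise. Which rational CEs are outcomes of talk equilibria? And is there always a talk equilibrium that uses only rational probabilities?

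The answers are classical unless there are exactly three players. With two players, the attainable rational CEs are those in the convex hull of the NE outcomes, which is a computable polytope (see, e.g., \citealp{aumannhart}). With four or more players, every rational CE is attainable with rational probabilities \citep{barany,bgw,adgh}. In this paper we settle both questions for three players.

The first question has no algorithmic answer. From any two-counter machine $\M$ we compute a $3$-player game $G_\M$ and a rational distribution $p_\M$ on its action profiles such that: (1) $G_\M$ is zero-sum with payoffs in $\{-1,0,1\}$; (2) if $\M$ accepts, then $p_\M$ is the outcome of a talk equilibrium with rational probabilities and a single round of private messages; (3) if $\M$ rejects, then every talk equilibrium, with any number of public and private rounds, gives probability $0$ to the support of $p_\M$ (Theorem~\ref{thm:undecidable}). Hence no condition that an algorithm can check characterizes the rational CEs that three players attain exactly, and the amount of talk they need has no computable bound. Whether a given payoff vector is attained is undecidable too (Proposition~\ref{prop:payoff}).

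The second question has a positive answer. For every $n\ge3$, every $n$-player game with rational payoffs and every NE $x$ of it, there is a talk equilibrium with $n+2$ rounds whose probabilities are all rational and whose outcome is as close as we like to that of $x$ (Theorem~\ref{thm:rational}). No genericity is assumed, and the game need not have an inferior equilibrium with which to threaten the players. So after a short conversation, players with fair dice can always play an exact equilibrium. The dice may have very many faces, and we make no claim about efficiency.

For example, the probabilities in the unique NE of the $3$-player game of \citet{or25} lie in $\Q(\sqrt{13})$, and the profile $(0,0,0)$ is played with probability $(\sqrt{13}-3)/6$. Our construction produces a rational number $r$ near $\sqrt{13}$ and a talk equilibrium in which each profile of NE probability $\alpha+\beta\sqrt{13}$ has probability $\alpha+\beta r$. The outcome is rounded, but every incentive constraint holds exactly.

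Both results come from replacing probabilities by matrices. The strategy of a player who talks to two others can be written as a family of matrices, whose rows are indexed by one conversation and whose columns are indexed by the other. In suitable games the equilibrium conditions become quadratic equations in these matrices, and such equations can simulate a machine. In the other direction, a number field can be represented by rational matrices, and this lets the players carry out an algebraic NE with rational probabilities.

Several lines of earlier work are close to ours. The first is unmediated implementation with three players. The positive results that we know of add an assumption or relax the solution concept. \citet{forges} lets the players start from a correlation device. \citet{bp98,bp03} and \citet{adgh} use a punishment that is worse than the target. For $\varepsilon$-equilibria three players suffice \citep{rabinbenor,adgh,hst}, so our undecidability result is specific to exact equilibria. It has long been known that three players face obstructions that four do not \citep{barany,adh}. To our knowledge, neither their undecidability nor the general existence of rational talk equilibria for three players was known.

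The second line is universality and undecidability. \citet{bubelis} and \citet{datta} encode commutative polynomial systems in games, and Proposition~\ref{prop:betting} is a noncommutative analogue. Multiplying the matrices of the players repeatedly around the triangle is an algebraic form of the ring argument of \citet{flm}. Undecidability has been derived from representations of finitely presented structures for quantum nonlocal games \citep{slofstra}, matroids \citep{ky} and conditional independence \citep{li}. Our games are classical and have complete information. Storing a computation at geometrically decreasing scales also appears in the theory of graph limits \citep{ckm}.

The third line concerns randomness shared among three parties. \citet{kopp} simulate coins of algebraic bias robustly, from private sources that need not be rational. \citet{dicey} study teams whose members share dice in pairs, which is the information structure in property (2) above. Finally, we obtain positive rational matrices by letting one conjugate of an algebraic number dominate the others, an idea familiar from \citet{lind}.

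\paragraph{Paper organization} Section~\ref{sec:setup} contains the model and the background that we use. Section~\ref{sec:three} proves undecidability for three players. Section~\ref{sec:rational} constructs rational talk equilibria for every $n\ge3$.

\section{Setup and lemmas}\label{sec:setup}

A game $G$ has players $[n]=\{1,\dots,n\}$, finite action sets $A_i$ and payoff functions $u_i:A\to\Q$, where $A=\prod_iA_i$. Its set of NEs is $\NE(G)$. In a mixed profile $x$, player $i$ plays $a$ with probability $x_i(a)$. For a distribution $q$ on $A$ let
\[
\dev_i(q)=\max_{f:A_i\to A_i}\sum_{a\in A}q(a)\,u_i(f(a_i),a_{-i}).
\]
This is the most that player $i$ can get by observing $a_i$ while the others play $a_{-i}$. The distribution $q$ is a CE if the identity attains the maximum for every~$i$.

\begin{definition}
A \emph{talk extension} of $G$ begins with a fixed finite number of rounds. In each round all players simultaneously send one public message and one private message to each other player. Messages come from fixed finite alphabets, and a one-letter alphabet means silence. The players then simultaneously choose actions in $G$, which alone determine the payoffs.

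A \emph{talk equilibrium} of $G$ is a NE, in behavior strategies, of some talk extension of $G$. Its \emph{outcome} is the distribution that it induces on $A$. It is \emph{rational} if all the probabilities in its strategies are rational.
\end{definition}

Behavior strategies lose no generality, since the players have perfect recall. Every outcome of a talk equilibrium is a CE, because a player may talk as prescribed and then apply any $f$ to the prescribed action.

We use the jointly controlled lotteries of \citet{aumannmaschler}. Two players \emph{roll a die} with $s$ faces by simultaneously and privately sending each other fresh uniform elements of $\Z_s$ and adding them. The next lemma is immediate.

\begin{lemma}\label{lem:die}
If at least one of the two players acts as prescribed, then the die is uniform and independent of the earlier history and of all the messages that the other one sends in that round.
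\end{lemma}

\subsection{Algebra and computability background}

A \emph{two-counter machine} $\M$ has states $0,\dots,k-1$ and two counters that hold nonnegative integers. It starts in state $0$ with both counters zero. It halts and \emph{accepts} in state $1$, and halts and \emph{rejects} in state $2$. Otherwise, the current state and the set of zero counters determine the next state and a change of $-1$, $0$ or $1$ in each counter. A zero counter is never decreased. These machines simulate Turing machines \citep{minsky}, so the usual diagonal argument gives the following.

\begin{lemma}\label{lem:insep}
No algorithm halts on every $\M$, answers yes whenever $\M$ accepts, and answers no whenever $\M$ rejects.
\end{lemma}

We use two consequences of the theorem of \citet{tarski}. It is decidable whether a system of polynomial equations and inequalities over $\Q$ has a real solution. If it has one, then it has a real algebraic one.

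Let $K\subset\R$ be a number field of degree $d$. In a rational basis of $K$, multiplication by $\xi\in K$ is a rational $d\times d$ matrix. This is the \emph{regular representation}, and the trace of the matrix is $\Tr(\xi)$. Every $\Q$-linear map $K\to\Q$ has the form $\xi\mapsto\Tr(m\xi)$ with $m\in K$. The regular representation and $\Tr$ extend $\R$-linearly to $K_\R=K\otimes_\Q\R$, in which $K$ is dense. The algebra $K_\R$ is a product of copies of $\R$ and $\mathbb C$, one of which corresponds to the inclusion $K\subset\R$. Let $e\in K_\R$ be the identity of this factor. Then $e$ acts as a projection of rank one, and for $\xi\in K$ the product $\xi e$ equals $e$ scaled by the real number $\xi$. In particular $\Tr(\xi e)=\xi$.

Throughout, $\tr$ is the matrix trace, and a matrix is \emph{positive} if all its entries are positive.

\section{Three players}\label{sec:three}

In this section players are indexed modulo $3$.

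\subsection{Betting games}

Let $L$ be a finite set of \emph{labels}. Let $B$ be a set of functions $L\times L\to\{-1,0,1\}$, called \emph{bets}, with $B=-B$. Define the game $G(L,B)$ as follows:
\begin{itemize}
\item each player chooses a label, chooses a bet, or passes;
\item if player $i$ chooses a bet $b$ and players $i+1,i+2$ choose labels $a,a'$, then player $i+1$ pays $b(a,a')$ to player $i$;
\item there are no other payments.
\end{itemize}
At most one bet is paid in any profile, so the game is zero-sum with payoffs in $\{-1,0,1\}$.

A \emph{solution} of $(L,B)$ is a family $(F_a)_{a\in L}$ of real $s\times s$ matrices, for some $s$, such that
\begin{equation}\label{eq:solution}
\sum_{a,a'\in L}b(a,a')F_aF_{a'}=0\qquad\text{for every }b\in B.
\end{equation}
We write $J=\sum_aF_a$. A solution is \emph{uniform} if every $F_a$ has nonnegative rational entries and every entry of $J$ is $1/s$.

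\begin{proposition}\label{prop:betting}
The following hold for $G(L,B)$.
\begin{enumerate}
\item For every uniform solution there is a rational talk equilibrium in which each $(a,a',a'')\in L^3$ has probability $\tr(F_aF_{a'}F_{a''})$. It has one round, uses only private messages, and is a sequential equilibrium.
\item For every talk equilibrium, with outcome $p$, there is a solution with nonnegative entries and $\tr(J^3)=3p(L^3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For each $i$, players $i$ and $i+1$ roll a die $\omega_i\in\Z_s$. Player $i$ then chooses the label $a$ with probability $sF_a(\omega_{i-1},\omega_i)$. These probabilities sum to $1$, and averaging over the three dice gives the stated outcome.

Whatever player $i$ sends, the die $\omega_{i+1}$ of the other two is uniform given everything that $i$ sees. So the conditional probability that they choose $a,a'$ is $s\,(F_aF_{a'})(\omega_i,\omega_{i-1})$. By \eqref{eq:solution}, every bet has conditional value $0$. Labels and passing also give $0$, because the others do not bet. Hence the profile is a NE. Every information set is reached with positive probability, so it is sequential.

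(2) Let $\Omega_i$ be the set of pairs consisting of a complete transcript of the public messages and a complete transcript of the private messages between $i$ and $i+1$. A \emph{view} of player $i$ is a pair $(\omega_{i-1},\omega_i)\in\Omega_{i-1}\times\Omega_i$ with equal public parts. Let $F^i_a(\omega_{i-1},\omega_i)$ be the product of the probabilities with which the strategy of $i$, along this view, sends the messages of $i$ in each round and finally chooses the label $a$. Set this entry to $0$ if the public parts differ. The probability of a complete play is the product of the three players' entries, so
\begin{equation}\label{eq:trace}
p(a,a',a'')=\tr(F^1_aF^2_{a'}F^3_{a''}).
\end{equation}

Passing guarantees $0$ and the game is zero-sum, so every player's equilibrium payoff is $0$. Fix a player $i$, a view $(\omega_{i-1},\omega_i)$ and a bet $b$. The view need not occur in equilibrium. Let $i$ deviate by sending the messages of $i$ listed in this view, regardless of what arrives, and then betting $b$ if the view has occurred and passing otherwise. The probability that the view occurs and that the others choose the labels $a,a'$ is $(F^{i+1}_aF^{i+2}_{a'})(\omega_i,\omega_{i-1})$. Therefore
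\[
\sum_{a,a'}b(a,a')\,(F^{i+1}_aF^{i+2}_{a'})(\omega_i,\omega_{i-1})\le0 .
\]
The same holds for $-b$, so the sum is $0$. It is also $0$ when the public parts differ. Thus $\sum_{a,a'} b(a,a')F^{i+1}_aF^{i+2}_{a'}=0$ for every $i$.

Let $F_a$ be the square matrix indexed by $\Omega_1\sqcup\Omega_2\sqcup\Omega_3$ whose $(\Omega_{i-1},\Omega_i)$ block is $F^i_a$ for each $i$ and whose other blocks are zero. These matrices satisfy \eqref{eq:solution}, and \eqref{eq:trace} gives $\tr(J^3)=3p(L^3)$.
\end{proof}

It remains to find $(L,B)$ that has a uniform solution if $\M$ accepts, and that forces $J$ to be nilpotent if $\M$ rejects.

\subsection{Equations for a machine}

Fix a machine $\M$ with $k$ states. At time $t$, let $n_0(t)$ be its state and $n_1(t),n_2(t)$ its counters. For $j=1,2$ let $z_j(t)$ be $1$ if $n_j(t)=0$ and $0$ otherwise. Interpolating the transition table gives rational polynomials $f_0,f_1,f_2$ such that, until $\M$ halts,
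\[
n_j(t+1)=n_j(t)+f_j(n_0(t),z_1(t),z_2(t)).
\]

Take the noncommuting letters $E,S,R,N_0,N_1,N_2,Z_1,Z_2,V_0,V_1,V_2$. Informally, $E$ marks time $0$, the letters $S$ and $R$ move forward and backward in time, $N_j$ and $Z_j$ read $n_j$ and $z_j$, and $V_j$ certifies that a quantity is nonzero. Let $\mathcal R$ consist of the following polynomials in these letters, where the factors in each monomial of $f_j$ are written in any fixed order:
\begin{align}
&N_jE,\qquad N_jS-S\bigl(N_j+f_j(N_0,Z_1,Z_2)\bigr)&&(j=0,1,2),\label{eq:step}\\
&Z_jN_j,\qquad V_jN_j+Z_j-1&&(j=1,2),\label{eq:zero}\\
&(RS-1)(N_0-1),\qquad V_0(N_0-2)-1.\label{eq:halt}
\end{align}
The \emph{degree} of a word is its number of letters $S$ minus its number of letters $R$. Within each member of $\mathcal R$, all the words have the same degree.

\begin{lemma}\label{lem:ideal}
If $\M$ rejects, then $E$ lies in the two-sided ideal generated by $\mathcal R$ in the free algebra over $\Q$.
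\end{lemma}

\begin{proof}
We work modulo this ideal. Suppose that $\M$ rejects at time $T$, and put $y_t=S^tE$. We claim that $N_jy_t=n_j(t)y_t$ for $j=0,1,2$ and $t\le T$. For $t=0$ this is the relation $N_jE=0$. Assume it for some $t<T$, and let $j\in\{1,2\}$. If $n_j(t)=0$ then \eqref{eq:zero} gives $Z_jy_t=y_t-V_jN_jy_t=y_t$. Otherwise it gives $n_j(t)Z_jy_t=Z_jN_jy_t=0$. In both cases $Z_jy_t=z_j(t)y_t$, and \eqref{eq:step} then gives the claim for $t+1$.

Now \eqref{eq:halt} gives $y_T=V_0(N_0-2)y_T=0$. For $t<T$ it gives $(n_0(t)-1)(RS-1)y_t=0$ with $n_0(t)\ne1$, so $y_t=Ry_{t+1}$. Hence $E=y_0=R^Ty_T=0$.
\end{proof}

Bets express only homogeneous quadratic equations. Also, a uniform solution must have bounded entries, with a bound that is fixed before the running time is known. We meet both requirements by weighting time $t$ by $2^{-t}$, which amounts to a twist of a graded algebra in the sense of \citet{zhang}.

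Let $D$ be the largest length of a word in $\mathcal R$, and let $W$ be the set of all words of length at most $D$, including the empty word $\emptyset$. Take unknowns $J$ and $X_w$ for $w\in W$, write $Q=X_\emptyset$, and consider the equations
\begin{align}
X_uX_v&=2^{-\deg v}X_{uv}Q&&\text{whenever }uv\in W,\label{eq:a}\\
\textstyle\sum_wr_wX_wQ&=0&&\text{for every }r=\textstyle\sum_wr_ww\in\mathcal R,\label{eq:b}\\
J^2&=X_EQ.\label{eq:c}
\end{align}

\begin{lemma}\label{lem:reject}
If $\M$ rejects and \eqref{eq:a}--\eqref{eq:c} hold in an associative real algebra with identity, then $J$ is nilpotent.
\end{lemma}

\begin{proof}
For a word $w=g_1\cdots g_l$ of any length and an integer $m\ge l$, put
\[
[w]_m=2^{\sum_j(j-1)\deg g_j}\,X_{g_1}\cdots X_{g_l}\,Q^{m-l},
\]
and extend $[\cdot]_m$ linearly. Equation \eqref{eq:a} with $u=\emptyset$ says that $QX_g=2^{-\deg g}X_gQ$ for every letter $g$. Moving the factors $Q$ to the right therefore gives
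\begin{equation}\label{eq:mult}
[u]_m[v]_{m'}=2^{-m\deg v}\,[uv]_{m+m'}.
\end{equation}

Next, $[w]_m=X_wQ^{m-1}$ whenever $w\in W$ and $m>|w|$. This is clear for the empty word. For $w=ug$ with $g$ a letter, \eqref{eq:mult}, induction and \eqref{eq:a} give
\[
[ug]_m=2^{(m-1)\deg g}X_uQ^{m-2}X_g=2^{\deg g}X_uX_gQ^{m-2}=X_{ug}Q^{m-1}.
\]
By \eqref{eq:b}, it follows that $[r]_{D+1}=0$ for every $r\in\mathcal R$.

Let $u,v$ be words and let $m$ be large. All the words of $r$ have the same degree, so by \eqref{eq:mult} the element $[urv]_m$ is a scalar multiple of $[u]_{|u|}[r]_{D+1}[v]_{m-|u|-D-1}$, which is $0$. By Lemma~\ref{lem:ideal}, $E$ is a finite linear combination of polynomials $urv$. So $X_EQ^{m-1}=[E]_m=0$ for large $m$. Finally $X_E$ commutes with $Q$, and \eqref{eq:c} gives $J^{2m}=X_E^mQ^m=0$.
\end{proof}

We now build matrices from the run of $\M$. Let $T\ge0$ be an integer that does not exceed the halting time, which may be infinite. Take a space with basis $e_t^+,e_t^-$ for $0\le t\le T$, and let the letters act as follows:
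\begin{itemize}
\item $Se^\pm_t=e^\pm_{t+1}$ and $Re^\pm_t=e^\pm_{t-1}$, where $e^\pm_{T+1}=e^\pm_{-1}=0$;
\item $N_j$ and $Z_j$ multiply $e_t^\pm$ by $n_j(t)$ and $z_j(t)$;
\item $V_0,V_1,V_2$ multiply $e_t^\pm$ by the reciprocals of $n_0(t)-2$, $n_1(t)$, $n_2(t)$, where the reciprocal of $0$ is taken to be $0$;
\item $E$ fixes $e_0^+$ and sends the other basis vectors to $0$.
\end{itemize}
Let $\Lambda e_t^\pm=\pm2^{-t}e_t^\pm$, and define $X_w^{(T)}=w\Lambda$. Note that $X_E^{(T)}=E$. The vectors $e_t^-$ are there to cancel traces that would otherwise depend on $T$. Compute an integer
\[
C\ge2\sum_{t\ge0}2^{-t}(t+D+k)^D .
\]

\begin{lemma}\label{lem:accept}
These matrices have the following properties.
\begin{enumerate}
\item The absolute values of the entries of $X_w^{(T)}$ sum to at most $C$.
\item For $u,v,w\in W$, the trace of $X^{(T)}_uX^{(T)}_vX^{(T)}_w$ is the same for all $T\ge3D$.
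\item If $\M$ accepts at time $T$, then $X_w=X_w^{(T)}$ and $J=E$ satisfy \eqref{eq:a}--\eqref{eq:c}.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A word in $W$ maps $e_t^\pm$ to a multiple of a basis vector, and visits only times up to $t+D$ on the way. At those times the counters are at most $t+D$ and the state is less than $k$. So the multiple is at most $(t+D+k)^D$ in absolute value.

(2) Suppose that $E$ does not occur in $uvw$. Then $u\Lambda v\Lambda w\Lambda$ preserves the span of the $e_t^+$ and the span of the $e_t^-$. Its two blocks are negatives of each other, so its trace is $0$. If $E$ does occur, rotate that occurrence to the front. The trace becomes the diagonal entry at $e_0^+$ of a product with fewer than $3D$ letters $S$ and $R$. This entry involves only times smaller than $3D$.

(3) Every member of $\mathcal R$ acts as zero. For \eqref{eq:step} and \eqref{eq:zero} this follows from the definitions and from $Se_T^\pm=0$. For \eqref{eq:halt}, note that $RS$ fixes $e_t^\pm$ when $t<T$, that $n_0(T)=1$, and that state $2$ is never visited. This proves \eqref{eq:b}. Since $Q=\Lambda$ and $\Lambda v=2^{-\deg v}v\Lambda$, we get \eqref{eq:a}. Finally $E\Lambda^2=E=E^2$, which is \eqref{eq:c}.
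\end{proof}

\subsection{The game of a machine}

Let $L_0=W\times\{+,-\}$. In \eqref{eq:a}--\eqref{eq:c} substitute
\begin{equation}\label{eq:subst}
J=\sum_{a\in L_0}F_a,\qquad X_w=C\,|W|\,(F_{w,+}-F_{w,-}),
\end{equation}
and clear denominators. We get finitely many equations $\sum_{a,a'} c(a,a')F_aF_{a'}=0$ with integer coefficients. Let the positive integer $h$ bound their absolute values.

To make the coefficients small, let $L=L_0\times[h]$. Let $B$ consist of the coefficient functions, and their negatives, of the equations
\begin{equation}\label{eq:copies}
F_{a,i}F_{a',j}-F_{a,1}F_{a',1}=0,\qquad
\sum_{a,a'}\sgn c(a,a')\sum_{i=1}^{|c(a,a')|}F_{a,i}F_{a',1}=0,
\end{equation}
the first for all $(a,i),(a',j)\in L$ and the second for each $c$. In a solution of $(L,B)$, the sums $F_a=\sum_iF_{a,i}$ have $F_aF_{a'}=h^2F_{a,1}F_{a',1}$, so they satisfy the integer equations. Conversely, if $(F_a)$ satisfies the integer equations, then $F_{a,i}=F_a/h$ satisfies \eqref{eq:copies}. Both passages preserve $J$. Define $G_\M=G(L,B)$.

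\begin{theorem}\label{thm:undecidable}
From $\M$ one can compute the $3$-player zero-sum game $G_\M$, with payoffs in $\{-1,0,1\}$, and a rational distribution $p_\M$ on $L^3$ such that:
\begin{enumerate}
\item if $\M$ accepts, then $p_\M$ is the outcome of a rational talk equilibrium of $G_\M$ that is sequential and uses one round of private messages;
\item if $\M$ rejects, then every talk equilibrium of $G_\M$ gives probability $0$ to $L^3$.
\end{enumerate}
Consequently, it is undecidable whether a given rational CE of a given $3$-player zero-sum game with payoffs in $\{-1,0,1\}$ is the outcome of a talk equilibrium. When it is, no computable function of the game and the CE bounds both the number of rounds and the alphabet sizes that are needed.
\end{theorem}

\begin{proof}
We first turn the matrices $X_w^{(T)}$ into nonnegative ones. Let $s=2^{2T+1}$. Let $H$ be the matrix with rows indexed by $\{\pm1\}^{2T+1}$ and columns indexed by the $2T+2$ basis vectors, in which the column of $e_0^+$ is constantly $1$ and the other columns are the $2T+1$ coordinate functions. Then $H^\top H=sI$. So the linear map $X\mapsto\widehat X=HXH^\top/s$ preserves products and traces. Every entry of $\widehat E$ is $1/s$. By Lemma~\ref{lem:accept}(1), every entry of $\widehat X^{(T)}_w$ has absolute value at most $C/s$. Therefore the matrices
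\[
F^{(T)}_{w,\pm,i}=\frac{1}{2h|W|}\Bigl(\widehat E\pm\frac1C\widehat X^{(T)}_w\Bigr),\qquad (w,\pm,i)\in L,
\]
are nonnegative and rational, and they sum to $\widehat E$. It follows that
\[
p^{(T)}(a,a',a'')=\tr\bigl(F^{(T)}_aF^{(T)}_{a'}F^{(T)}_{a''}\bigr)
\]
is a rational distribution on $L^3$. By Lemma~\ref{lem:accept}(2) and $E=X_E^{(T)}$, it is the same for all $T\ge3D$. Let $T_0$ be the smaller of $3D$ and the halting time, and set $p_\M=p^{(T_0)}$. Computing it requires at most $3D$ steps of $\M$.

\paragraph{Case 1: $\M$ accepts at time $T$} Under \eqref{eq:subst}, the matrices $F^{(T)}$ give back $\widehat E$ and $\widehat X_w^{(T)}$. By Lemma~\ref{lem:accept}(3) they form a uniform solution of $(L,B)$. Either $T=T_0$ or both are at least $3D$, so $p^{(T)}=p_\M$. Proposition~\ref{prop:betting}(1) gives the required equilibrium.

\paragraph{Case 2: $\M$ rejects} By Lemma~\ref{lem:reject}, $J$ is nilpotent in every solution of $(L,B)$, so $\tr(J^3)=0$. By Proposition~\ref{prop:betting}(2), every talk equilibrium gives probability $0$ to $L^3$.

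\bigskip

Now suppose that an algorithm decides the stated problem. Given $\M$, check whether $p_\M$ is a CE of $G_\M$. If it is not, then $\M$ does not accept, and we answer no. If it is, we return the answer of the algorithm on $(G_\M,p_\M)$. This contradicts Lemma~\ref{lem:insep}.

For a fixed talk extension, the equilibria with a given outcome are the solutions of a system of polynomial equations and inequalities over $\Q$. A computable bound on the extension would therefore give such an algorithm, by Tarski's theorem.
\end{proof}

The theorem does not depend on a deadline. Suppose that the alphabets are countable and that the talk stops at a finite time determined by the public messages, with everyone passing if it never stops. The proof of Proposition~\ref{prop:betting}(2) then gives nonnegative matrices indexed by finite transcripts. An entry of a product of $m$ of them is zero or the probability of an event in the following experiment: $m$ copies of the players talk along a path, while the public messages of the other players and the messages entering the two ends are read from a script. So these entries lie in $[0,1]$, and the products span an associative algebra, to which Lemma~\ref{lem:reject} applies. A nonnegative nilpotent matrix has zero diagonal, so the probability of $L^3$ is again $0$ when $\M$ rejects.

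In $G_\M$ all equilibrium payoffs are $0$. Dropping the zero-sum property gives a statement about payoffs.

\begin{proposition}\label{prop:payoff}
It is undecidable whether a given $3$-player game with payoffs in $\{-1,0,1\}$ has a talk equilibrium with expected payoffs $(0,0,0)$.
\end{proposition}

\begin{proof}
Take $(L,B)$ as above. Let player $i$ choose a pair $(a_i,b_i)\in L\times(B\cup\{0\})$ and receive $b_i(a_{i+1},a_{i+2})$, which nobody pays. If $\M$ accepts, the profile of Proposition~\ref{prop:betting}(1) with all $b_i=0$ is an equilibrium with zero payoffs.

Conversely, take any talk equilibrium with zero payoffs. Define $F^i_a$ as before, summing over the bets that accompany the label $a$. The deviation in Proposition~\ref{prop:betting}(2), with the bet $0$ in place of passing, again yields a solution. Labels are now always chosen, so $\tr(J^3)=3$. By Lemma~\ref{lem:reject}, $\M$ does not reject. Lemma~\ref{lem:insep} concludes the proof.
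\end{proof}

\section{Rational probabilities for three players and up}\label{sec:rational}

By Theorem~\ref{thm:undecidable}, three players cannot attain every rational CE, so we have to choose one with care. We start from a NE whose probabilities lie in a number field $K$, and round its outcome by a $\Q$-linear map $\varphi:K\to\Q$. The players will pass a random index around a ring, and one public announcement will then select a representation of $K$ by rational matrices. The first lemma tells us who can be trusted with the announcement.

\begin{lemma}\label{lem:threat}
Let $n\ge3$, let $x\in\NE(G)$ and let $v_i=u_i(x)$. Either some $v_i$ is rational, or there are players $i\ne j$ and a rational distribution $q$ on $A$ with $\dev_i(q)<v_i$ and $\dev_j(q)<v_j$.
\end{lemma}

\begin{proof}
Suppose that neither holds. For $i\ne j$, consider the set of $(y,y')\in\R^2$ such that $\dev_i(q)\le y$ and $\dev_j(q)\le y'$ for some distribution $q$. It is a projection of a rational polyhedron, and it is closed upward. So it is defined by finitely many rational inequalities $\alpha y+\beta y'\ge\gamma$ with $\alpha,\beta\ge0$ not both zero. It contains $(v_i,v_j)$, as we see by taking $q$ to be the outcome of $x$.

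If $(v_i,v_j)$ were an interior point, some $q$ would satisfy both strict inequalities of the lemma, and by continuity so would a rational $q$. Hence one of the defining inequalities is tight: $\alpha v_i+\beta v_j=\gamma$. Both $\alpha$ and $\beta$ are positive, since $v_i$ and $v_j$ are irrational. So in the rational vector space $\R/\Q$, the class of $v_j$ is a negative multiple of the class of $v_i$. Apply this to the pairs $(1,2)$, $(2,3)$ and $(3,1)$. The class of $v_1$ is then a negative multiple of itself, so $v_1\in\Q$, a contradiction.
\end{proof}

The second lemma provides the matrices. In this section $\one$ is the all-ones column of length $d$, and $J=\one\one^\top/d$.

\begin{lemma}\label{lem:matrices}
Let $K\subset\R$ be a number field of degree $d\ge2$, let $P\subset K$ be a finite set of positive numbers, and let $n\ge3$ and $\delta>0$. There exist
\begin{itemize}
\item a positive invertible rational $d\times d$ matrix $M$ with $MJ=JM=J$,
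\item finitely many pairs $(\rho_t,\lambda_t)$, where $\rho_t:K\to\Q^{d\times d}$ is a ring homomorphism with $\rho_t(1)=I$ and $\lambda_t\in K$,
\item a $\Q$-linear map $\varphi:K\to\Q$ with $\varphi(1)=1$ and $|\varphi(\xi)-\xi|<\delta$ for $\xi\in P$,
\end{itemize}
such that:
\begin{enumerate}
\item $M^{-(i-1)}\rho_t(\xi)M^i$ is positive for all $t$, $\xi\in P$ and $i\in[n]$;
\item $M^{-n}\rho_t(\lambda_t)$ is positive for all $t$;
\item $\sum_t\rho_t(\lambda_t\xi)=\varphi(\xi)J$ for all $\xi\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct two representations, weight them, and average over permutations.

\paragraph{Step 1: two representations} Any two projections of rank one are conjugate. So some real conjugate $\rho$ of the regular representation has $\rho(e)=J$. For $\xi\in K$, the matrix $N(\xi)=\rho(\xi)-\xi I$ then satisfies $N(\xi)J=JN(\xi)=0$.

Let $M=J+\varepsilon(I-J)$ with $\varepsilon\in(0,1)$ rational. It is positive and invertible, and $MN(\xi)=N(\xi)M=\varepsilon N(\xi)$. Fix a nonzero $w\in(-1,1)^d$ whose coordinates sum to $0$, and let $U=w\one^\top/d$. Then $U^2=0$, $M^{-1}UM=\varepsilon^{-1}U$ and $M^{-1}U^\top M=\varepsilon U^\top$. For each choice of sign and $0\le i\le n$, put
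\[
h_i=(I+\varepsilon^{n-i}U)(I\pm\varepsilon^iU^\top)=M^{-i}h_0M^i,
\qquad \rho_\pm=h_0\,\rho\,h_0^{-1}.
\]
The matrices $h_i$ and $h_i^{-1}=(I\mp\varepsilon^iU^\top)(I-\varepsilon^{n-i}U)$ stay bounded as $\varepsilon\to0$. In this limit, for $\xi\in P$ and $i\in[n]$,
\begin{align}
M^{-(i-1)}\rho_\pm(\xi)M^i&=\xi M+\varepsilon\,h_{i-1}N(\xi)h_i^{-1}\longrightarrow\xi J,\label{eq:lim1}\\
M^{-n}\rho_\pm(e)&=h_nJh_0^{-1}\longrightarrow\tfrac1d(\one+w)(\one\mp w)^\top.\label{eq:lim2}
\end{align}
Both limits are positive. Fix $\varepsilon$ so small that the left sides are positive too. A direct calculation gives
\[
\tr(J\rho_\pm(e))=\frac{(\one^\top h_0\one)(\one^\top h_0^{-1}\one)}{d^2}=1\pm\frac{\varepsilon^n\,w^\top w}{d},
\]
so $\tr(J\rho_-(e))<1<\tr(J\rho_+(e))$.

Each $\rho_\pm$ is the regular representation conjugated by a real matrix. Replace these two matrices by nearby rational ones. Now $\rho_\pm$ maps $K$ to rational matrices. The left sides of \eqref{eq:lim1} and \eqref{eq:lim2} are still positive, and the two strict inequalities for the traces still hold.

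\paragraph{Step 2: the weights} Define $m_\pm\in K$ by $\tr(J\rho_\pm(\xi))=\Tr(m_\pm\xi)$ for all $\xi\in K$. This identity extends to $K_\R$, and at $\xi=e$ it gives $m_-<1<m_+$. Take $\nu\in K$ close to $e$. Since $\Tr(e)=1$, we may rescale it so that $\Tr(\nu)=1$. Set
\[
\varphi(\xi)=\Tr(\nu\xi),\qquad
\lambda_+=\nu\,\frac{1-m_-}{m_+-m_-},\qquad
\lambda_-=\nu\,\frac{m_+-1}{m_+-m_-}.
\]
As $\nu\to e$, we have $\varphi(\xi)\to\xi$, and $\lambda_\pm$ tends to a positive real multiple of $e$. So we can fix $\nu$ such that $|\varphi(\xi)-\xi|<\delta$ on $P$ and both matrices $M^{-n}\rho_\pm(\lambda_\pm)$ are positive.

The weights satisfy $\lambda_++\lambda_-=\nu=m_+\lambda_++m_-\lambda_-$. Hence, for every $\xi\in K$, the matrix $Y=\rho_+(\lambda_+\xi)+\rho_-(\lambda_-\xi)$ has
\begin{equation}\label{eq:twotraces}
\tr(Y)=\tr(JY)=\varphi(\xi).
\end{equation}

\paragraph{Step 3: averaging} Let $t$ range over the pairs $(\pm,\pi)$, where $\pi$ is a $d\times d$ permutation matrix. Put $\rho_t=\pi\rho_\pm\pi^{-1}$ and $\lambda_t=\lambda_\pm/d!$. Permutation matrices commute with $M$ and preserve positivity, which gives (1) and (2).

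The sum in (3) is the average of $\pi Y\pi^{-1}$. It commutes with all permutation matrices, so it equals $\alpha J+\beta(I-J)$ for some $\alpha,\beta$. Averaging preserves both traces in \eqref{eq:twotraces}, so $\alpha+(d-1)\beta=\alpha=\varphi(\xi)$. Thus $\beta=0$, which gives~(3).
\end{proof}

\begin{theorem}\label{thm:rational}
Let $G$ be a finite game with $n\ge3$ players and rational payoffs, let $x\in\NE(G)$ and let $\delta>0$. Then $G$ has a rational talk equilibrium with $n+2$ rounds whose outcome $p$ satisfies $|p(a)-\prod_ix_i(a_i)|<\delta$ for every $a\in A$.
\end{theorem}

\begin{proof}
By Tarski's theorem, every rational box around $x$ contains a NE with algebraic probabilities. So we may assume that the probabilities of $x$ generate a number field $K$ of degree $d$. If $d=1$, the players stay silent and play $x$. Assume that $d\ge2$, and let $v_i=u_i(x)$. By Lemma~\ref{lem:threat}, after renumbering the players we are in one of two cases. In \emph{Case 1}, $v_1$ is rational. In \emph{Case 2}, a rational distribution $q$ has $\dev_1(q)<v_1$ and $\dev_n(q)<v_n$.

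Let $P$ consist of the nonzero numbers among the probabilities $x_i(a_i)$, the products $\prod_ix_i(a_i)$, and the gaps $v_i-u_i(a_i,x_{-i})$. In Case 2 we also include $v_1-\dev_1(q)$ and $v_n-\dev_n(q)$. These are positive elements of $K$. Apply Lemma~\ref{lem:matrices}, and write
\[
\Phi^t_{i,j}(\xi)=M^{-i}\rho_t(\xi)M^j,\qquad \kappa_t=d\,\Phi^t_{n,0}(\lambda_t).
\]
We will use the identities
\begin{equation}\label{eq:Phi}
\Phi^t_{i,j}(\xi)\,\Phi^t_{j,l}(\eta)=\Phi^t_{i,l}(\xi\eta),\qquad
\sum_t\Phi^t_{i,j}(\lambda_t\xi)=\varphi(\xi)J .
\end{equation}
In particular, the positive rational matrices $\kappa_t$ sum to the all-ones matrix. Also, the rows of $M$ sum to $1$.

\paragraph{The strategies} All the indices $s_0,\dots,s_n$ lie in $[d]$.
\begin{itemize}
\item Player $1$ draws $s_0$ uniformly. In round $i\in[n]$, player $i$ draws $s_i$ with probability $M(s_{i-1},s_i)$ and sends it privately to the next player, where player $1$ follows player $n$.
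\item Also in round $n$, player $1$ sends $s_0$ privately to player $n$, and these two players roll a die. Its number of faces is a common denominator of the entries of the $\kappa_t$. By a fixed rule, the die selects $t$ with probability $\kappa_t(s_n,s_0)$.
\item In round $n+1$, the value $t$ is announced publicly. In Case 1 only player $1$ announces it. In Case 2 both players $1$ and $n$ do.
\item If there are two different announcements, then in round $n+2$ player $2$ draws a profile from $q$ and privately sends each other player the corresponding action. Everyone plays according to this profile.
\item Otherwise, the messages of round $n+2$ are constant and ignored. With $t$ the announced value, player $i$ chooses $a_i$ with probability
\[
\Phi^t_{i-1,i}(x_i(a_i))(s_{i-1},s_i)\,\big/\,M(s_{i-1},s_i).
\]
\end{itemize}
The last numbers are nonnegative by Lemma~\ref{lem:matrices}(1), vanish when $x_i(a_i)=0$, and sum to $1$ because $\Phi^t_{i-1,i}(1)=M$. All the probabilities are rational, and this remains so in behavior form, where player $1$ draws $s_0$ conditionally on $s_1$.

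\paragraph{The outcome} The probability of $(s_0,\dots,s_n,t,a)$ is
\[
\Phi^t_{n,0}(\lambda_t)(s_n,s_0)\prod_{i=1}^n\Phi^t_{i-1,i}(x_i(a_i))(s_{i-1},s_i).
\]
Summing over the indices and over $t$, and using \eqref{eq:Phi}, we get
\[
p(a)=\sum_t\tr\rho_t\Bigl(\lambda_t\prod_ix_i(a_i)\Bigr)=\varphi\Bigl(\prod_ix_i(a_i)\Bigr).
\]
This is within $\delta$ of $\prod_ix_i(a_i)$. Since the payoffs are rational and $\varphi$ is $\Q$-linear, player $i$ gets $\varphi(v_i)$.

\paragraph{Deviations without a false announcement} It suffices to consider pure deviations of a player $i$. By Lemma~\ref{lem:die}, $t$ still has probability $\kappa_t(s_n,s_0)$, where $s_n$ and $s_0$ are the values actually sent. Beyond $t$, the die carries no information about the actions of the others.

Fix the indices that $i$ sees and the value of $t$. The indices that $i$ sends are then determined. The probability that $i$ makes these observations and that the others play $a_{-i}$ is $\psi_i(\prod_{j\ne i}x_j(a_j))$, where summing over the unobserved indices gives
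\begin{align*}
\psi_1(\xi)&=\Phi^t_{1,n}(\xi)(s_1,s_n)\,\kappa_t(s_n,s_0),\\
\psi_i(\xi)&=\Phi^t_{i,i-1}(\lambda_t\xi)(s_i,s_{i-1})\qquad(1<i<n),\\
\psi_n(\xi)&=\tfrac1d\,\kappa_t(s_n,s_0)\,\Phi^t_{0,n-1}(\xi)(s_0,s_{n-1}).
\end{align*}
Each $\psi_i$ is $\Q$-linear. It is positive on $P\cup\{1\}$ by Lemma~\ref{lem:matrices} and the factorizations
\begin{gather*}
\Phi^t_{1,n}(\xi)=\Phi^t_{1,2}(\xi)M^{n-2},\qquad
\Phi^t_{0,n-1}(\xi)=\Phi^t_{0,1}(\xi)M^{n-2},\\
\Phi^t_{i,i-1}(\lambda_t\xi)=\Phi^t_{i,i+1}(\xi)\,M^{n-i-1}\,\Phi^t_{n,0}(\lambda_t)\,M^{i-1}.
\end{gather*}
Playing $a_i$ after these observations contributes $\psi_i(u_i(a_i,x_{-i}))$ to the payoff of $i$. Every gap is zero or lies in $P$, so this contribution is at most $\psi_i(v_i)$, with equality on the support of $x_i$.

We now sum over the observations, using \eqref{eq:Phi}. Player $1$ chooses $s_1$ and $s_0$ before seeing anything, and for every such choice
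\[
\sum_{t,s_n}\psi_1(v_1)=d\sum_t\Phi^t_{1,0}(\lambda_tv_1)(s_1,s_0)=\varphi(v_1).
\]
Every other player $i$ chooses $s_i$ knowing only $s_{i-1}$. For every pair $(s_{i-1},s_i)$,
\begin{align*}
\sum_t\psi_i(v_i)&=\frac{\varphi(v_i)}d\qquad(1<i<n),\\
\sum_{t,s_0}\psi_n(v_n)&=\sum_t\Phi^t_{n,n-1}(\lambda_tv_n)(s_n,s_{n-1})=\frac{\varphi(v_n)}d .
\end{align*}
There are $d$ values of $s_{i-1}$. So no such deviation gives any player $i$ more than $\varphi(v_i)$.

It remains to show that after any observations, a false announcement is no better than a true one followed by an action in the support of $x_i$. The latter has conditional payoff $\psi_i(v_i)/\psi_i(1)$.

\paragraph{Case 1: $v_1$ is rational} Here $\psi_1(v_1)/\psi_1(1)=v_1$. If player $1$ announces $t'$, then the others play $a_{-1}$ with conditional probability
\[
\Phi^{t'}_{1,n}\Bigl(\prod_{j\ne1}x_j(a_j)\Bigr)(s_1,s_n)\,\Big/\,M^{n-1}(s_1,s_n).
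\]
As above, no action gives more than $\Phi^{t'}_{1,n}(v_1)(s_1,s_n)/M^{n-1}(s_1,s_n)$. This equals $v_1$, because $\rho_{t'}(v_1)=v_1I$.

\paragraph{Case 2: $q$ is available} A false announcement by $i\in\{1,n\}$ conflicts with the true one of the other announcer. Player $2$ is neither of them, since $n\ge3$, and draws from $q$ independently of the past. So $i$ gets at most $\dev_i(q)$. This number is rational and $v_i-\dev_i(q)\in P$, so $\psi_i(v_i)/\psi_i(1)>\dev_i(q)$.

\bigskip

In both cases no deviation is profitable, so the profile is a NE.
\end{proof}

Private messages cannot be dropped from Theorem~\ref{thm:rational}. If all messages are public, then after each transcript of positive probability the actions are independent and must form a NE of $G$. In the games of \citet{or25} the NE is unique, so the players are left with the same irrational or irradical probabilities. We do not know whether three players can do without the public announcement. We also leave open whether the equilibrium can always be made sequential, since the threat $q$ need not be credible.

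\end{document}
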